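# How Many Nodes Must Split a Flow?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confluent flow never splits, whereas a bifurcated flow may split at every node. We ask how congestion depends on the total amount of splitting. Count one *split* for each outgoing arc that a node uses beyond its first. Consider a directed single-sink network with uniform node capacities, in which the sink has $k$ in-neighbours and the demands can be routed fractionally with congestion one. We prove that, for every $s\ge0$, they can be routed with at most $s$ splits and congestion at most
$$1+\ln\Bigl(1+\frac{Kk}{s+1}\Bigr),$$
where $K$ is an absolute constant. For $s<k(k-1)/4$ this is tight up to the value of $K$. Congestion exactly one requires $k(k-1)/2$ splits in the worst case.

In particular, for $0<\epsilon\le1$, an arborescence plus $O(k/\epsilon)$ arcs supports congestion $1+\epsilon$, however large the network is. There is also a bifurcated flow of congestion $2+\epsilon$ in which only $O(k/\epsilon)$ nodes bifurcate.

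**Keywords:** network flows, confluent flows, bifurcated flows, sparsification

## 1. INTRODUCTION

We study flows to a single destination in a directed network $G=(V,A)$ with uniform node capacities. As usual, we delete the destination and treat its $k$ in-neighbours as *sinks*, which have no outgoing arcs. Each node $v$ has a demand $r_v\ge0$. In a flow $f$, the *load* $f(v)$ is $r_v$ plus the flow entering $v$, and every non-sink forwards its whole load. The *congestion* is the maximum load. Parallel arcs are allowed and are counted separately.

A node that sends flow on $d\ge2$ arcs is a *fork*, and it contributes $d-1$ *splits*. Three classes of flow concern us.

- *Confluent flows* have no splits.
- *$d$-furcated flows* use at most $d$ arcs out of each node. For $d=2$ they are called *bifurcated*.
- *Flows with $s$ splits* use one arc out of each loaded non-sink, and $s$ further arcs placed anywhere.

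Donovan, Shepherd, Vetta and Wilfong [5] showed that a second next hop at each router reduces the congestion gap from logarithmic to two. Their theorem lets every router use this freedom. Yet each second next hop is an extra table entry, with a splitting ratio to maintain. How many of them does a network need?

### 1.1 Our Results and Previous Work

Let $\gamma(k,s)$ be the supremum, over networks with at most $k$ sinks and a flow of congestion at most one, of the least congestion of a flow with at most $s$ splits. We prove that
$$1+\ln\Bigl(1+\frac{k}{24(s+1)}\Bigr)\ \le\ \gamma(k,s)\ \le\ 1+\ln\Bigl(1+\frac{Kk}{s+1}\Bigr).$$
The upper bound holds for all $s\ge 0$ (Theorem 5.2), and the lower bound for $s<k(k-1)/4$ (Theorem 6.2). There are thus three regimes.

- For $s<k$, we have $\gamma(k,s)=\ln\frac{k}{s+1}+O(1)$.
- For $k\le s<k(k-1)/4$, we have $\gamma(k,s)=1+\Theta(k/s)$.
- We have $\gamma(k,s)=1$ if and only if $s\ge k(k-1)/2$.

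The lower bounds use networks of outdegree two, so the same statements hold if we count forks rather than splits. Combined with [5], the upper bound gives $d$-furcated flows with congestion $1+\frac1{d-1}+\epsilon$ and $O(k/\epsilon)$ splits, for $d\geq 2$ and $0<\epsilon\le 1$ (Theorem 7.1).

Earlier work addresses the two ends of this curve. Chen, Rajaraman and Sundaram [3] introduced the problem for $s=0$. Chen et al. [2] proved $H_k\le\gamma(k,0)\le1+\ln k$, where $H_k$ is the harmonic number. At the other end, the structure theorem of [5] readily yields $k(k-1)/2$ splits (Corollary 2.3), and the bifurcation algorithm of [5] can use that many (Section 6). We know of no earlier subquadratic bound for constant congestion. In network coding, bounds independent of the network size are known for the number of nodes at which exact systems of paths must merge [6, 7]. Those results do not trade this number against congestion.

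We borrow several tools. Section 2 restates the simplification of [5], whose cycle cancellations go back to [2, 4]. Section 4 uses extreme points in the manner of Beck and Fiala [1], and its scheme of repeatedly removing a constant fraction of the arcs is familiar from sparsification [8]. Section 5 adapts the sink deactivation and exponential potential of [2].

### 1.2 Overview of the Algorithm

The main step starts with $S\gg k$ splits. It removes a constant fraction of them, while multiplying the congestion by $1+O(k/S)$. As $S$ falls geometrically, the last of these factors dominates the product.

In Phase I we simplify the flow and move to an extreme point. All but $O(k)$ nodes then have load one and exactly two outgoing arcs. The larger arc of each such node lies on one of $O(k)$ disjoint paths, which we call *lanes*. The smaller arcs move flow between lanes and are organised by a forest.

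In Phase II we empty many of the smaller arcs. To empty a part of the forest, we leave a little of its flow in each of many lanes. Within a bounded distance along each lane, this small surplus is cancelled using other trees of the forest. Consequently, errors do not accumulate along lanes. The difficulty is to keep the arcs of those other trees nonnegative.

For $s=O(k)$ we need one more step. We confine the forks to a region that drains into only $O(s)$ sinks, and apply the main step there.

## 2. THE ALGORITHM: PHASE I - FLOW SIMPLIFICATION

Let $B$ be the bipartite multigraph with nodes $v^-,v^+$ for each $v\in V$, and an edge $u^-v^+$ for each arc $(u,v)$. Let $\mathcal D$ be the digraph whose nodes are the components of $B$. For each non-sink $v$, it has an arc from the component of $v^+$ to that of $v^-$. Up to direction, this is the digon-tree representation of [5].

Given a flow, we repeatedly apply the first available operation below.

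- **Deletion.** Delete an arc with no flow, or an isolated non-sink.

- **Cancellation.** If $B$ has a cycle, put $+1$ and $-1$ alternately on its edges. Otherwise, suppose $\mathcal D$ has a directed cycle or loop, given by non-sinks $v_1,\dots,v_j$. For each $i$ modulo $j$, put $-1,+1,\dots,-1$ on the path of $B$ from $v_i^-$ to $v_{i+1}^+$, and add these vectors. Their sum lowers the inflow and outflow of each $v_i$ by one and changes no other inflow or outflow. In either case, move the flow in this direction until an arc is empty.

- **Contraction.** If $(v,u)$ is the only arc leaving $v$, remove $v$, add $r_v$ to $r_u$, and redirect the arcs entering $v$ to $u$.

The process ends, because nodes and arcs only disappear. We call the result *reduced*.

**Observation 2.1.** *These operations preserve the sink loads and increase neither any load nor the number of splits. Any flow in the resulting network lifts to a flow in the original one with the same forks, splits and congestion, and the same loads at the surviving nodes.*

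To lift, let a contracted node $v$ send everything to $u$. Its load is then at most that of $u$.

**Lemma 2.2.** *A reduced network has the following properties.*

*(a) Every non-sink has outdegree at least two, and $B$ is a forest.*

*(b) If $y^+$ and $y'^+$ lie in one component of $B$, then $G$ has no directed walk of positive length from $y$ to $y'$.*

*(c) If $G$ has an arc, then some component of $B$ with an edge has node set $X^-\cup Y^+$, where $Y$ consists of sinks and $|X|<|Y|$.*

**Proof.** Part (a) is immediate. An arc $(u,v)$ of $G$ gives an arc of $\mathcal D$ from the component of $u^+$ to that of $v^+$. Since $\mathcal D$ is acyclic, (b) follows.

For (c), take the last component with an edge in a topological order of $\mathcal D$. If $y\in Y$ were a non-sink, the component of $y^-$ would have an edge and come later. Counting edges gives $2|X|\le|X|+|Y|-1$. □

We call the component in (c) a *last tree*. The arcs leaving $X$ are exactly the arcs entering $Y$.

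**Corollary 2.3.** *A reduced network has at most $k(k-1)/2$ splits.*

**Proof.** The nodes $X$ of a last tree contribute $|Y|-1\le k-1$ splits. Delete $Y$ and regard the nodes of $X$ as sinks. This leaves a reduced network with at most $k-1$ sinks, and we apply induction. □

## 3. LANES AND THE MINOR FOREST

Suppose the congestion is at most one. Consider the polytope of flows in the current network that have congestion at most one and the current sink loads. We alternate between reducing the network and moving to a vertex of this polytope. Eventually we reach a reduced network with a vertex $f$ that is positive on every arc. We call such a flow *normalised*.

### 3.1 Regular Nodes

A node is *regular* if it has load one and outdegree two. Let $n$ be the number of regular nodes.

**Lemma 3.1.** *In a normalised flow, at most $2k$ nodes are not regular, and there are at most $n+2k$ splits.*

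**Proof.** Let there be $F$ non-sinks, of which $F_1$ have load one. At a vertex of the polytope the tight constraints determine the flow, so $|A|\le F+k+F_1$. That is,
$$(F-F_1)+\sum_{v\text{ non-sink}}(\deg^+(v)-2)\le k .$$
Hence at most $k$ non-sinks are irregular. The number of splits is $|A|-F\le F+k\le n+2k$. □

### 3.2 Lanes

Each regular node $x$ has a *major* arc $(x,\sigma(x))$ with flow at least $\frac12$. Its other arc $(x,\tau(x))$ is *minor*.

We can break ties so that $\sigma$ is injective. Indeed, view each node that splits evenly as an edge joining its two out-neighbours. These edges form a graph of maximum degree two, which we orient with indegrees at most one. No other collision is possible, since loads are at most one.

The major arcs now partition $V$ into at most $2k$ directed paths, possibly trivial, called *lanes*. The last nodes of the lanes are precisely the nodes that are not regular. We call the first node of each lane a *root*.

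For each of the $n$ non-roots $y=\sigma(x)$, define the *parent* of $y$ to be $\tau(x)$, and put $\alpha(y)=f(x,\tau(x))\le\frac12$. For a root, put $\alpha(y)=1$.

**Lemma 3.2.** *The parent relation defines a rooted forest, and each lane meets each of its trees at most once. Moreover, every node $y$ satisfies*
$$\sum_{c\text{ child of }y}\alpha(c)\le\alpha(y).\tag{1}$$

**Proof.** The link from $y$ to its parent corresponds to the path $y^+,x^-,\tau(x)^+$ in $B$, and different links use different nodes $x$. So the first two claims follow from Lemma 2.2(a) and (b).

The left side of (1) is the flow entering $y$ on minor arcs. This is at most one. If $y$ is not a root, it also receives $1-\alpha(y)$ on a major arc, which gives (1). □

We call this the *minor forest*, and write $T_y$ for the subtree with top $y$. By (1), $\alpha$ is nondecreasing towards the roots, and its sum over any antichain in $T_y$ is at most $\alpha(y)$.

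### 3.3 Corrections

Fix the constants
$$R=2^{10},\qquad m=R^2,\qquad \Lambda=2^{11}m\,4^R .$$
Cut the non-roots of each lane into *groups* of $2m$ consecutive nodes, leaving fewer than $2m$ over. At most $4mk$ nodes, roots included, are ungrouped. The members of a group lie in different trees.

For $b:V\to\mathbb R$ and $Z\subseteq V$, write $b(Z)=\sum_{v\in Z}b(v)$. We call $b$ a *$\theta$-correction* if it satisfies two conditions.

- **(C1)** We have $|b|\le\theta$. The function $b$ vanishes on ungrouped nodes, and sums to zero on each group and on each tree.
- **(C2)** Every non-root $y$ has $0\le\alpha(y)+b(T_y)\le\frac34$.

The correction *empties* $y$ if $\alpha(y)+b(T_y)=0$.

**Lemma 3.3.** *Suppose $2m\theta\le\frac14$, and a $\theta$-correction empties $N$ nodes. Then there is a flow with the same sink loads, congestion at most $1+2m\theta$, and at least $N$ fewer splits.*

**Proof.** Put $z(y)=b(T_y)$. Let $-\Delta(y)$ be the sum of $b$ along the lane of $y$, from its root to $y$ inclusive. By (C1), $|\Delta|\le2m\theta$, and $\Delta$ vanishes at both ends of every lane.

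For each regular $x$, with $y=\sigma(x)$, set
$$g(x,\tau(x))=\alpha(y)+z(y),\qquad g(x,y)=1+\Delta(x)-\alpha(y)-z(y).$$
Leave all other arcs unchanged. These values are nonnegative by (C2).

The outflow of each non-sink $v$ changes by $\Delta(v)$. The inflow of a non-root $y=\sigma(x)$ changes by
$$\Delta(x)-z(y)+\sum_{c\text{ child of }y}z(c)=\Delta(x)-b(y)=\Delta(y).$$
The inflow of a root $y$ changes by $z(y)-b(y)=0$. Thus $g$ is a flow with loads $f(v)+\Delta(v)$. Each emptied node removes one minor arc from the support. □

## 4. THE ALGORITHM: PHASE II - EMPTYING MINOR ARCS

Put $\eta=\Lambda k/n$ and $\delta=128\eta$. Sections 4.1 to 4.4 prove the following.

**Theorem 4.1.** *If a normalised flow has $n\ge2^{17}m\Lambda k$ regular nodes, then some $100\delta$-correction empties at least $n/(4\Lambda)$ nodes.*

The hypothesis gives $\delta\le1/(1024m)$. Call a non-root $y$ *light* if $\alpha(y)<\delta$.

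### 4.1 Many Light Nodes

Suppose that at least $n/8$ nodes are light. Take a variable $z(y)\in[-\alpha(y),\alpha(y)]$ for each light node, and put $z=0$ elsewhere. Define
$$b(y)=z(y)-\sum_{c\text{ child of }y}z(c),$$
so that $b(T_y)=z(y)$.

Require $b$ to sum to zero on each group, to vanish at ungrouped nodes, and to vanish at nodes with at least 100 children. The number of these equations is at most $n/(2m)+4mk+n/100\le n/16$. They define a polytope that is symmetric about the origin.

At a vertex, at least $n/16$ variables are at a bound. After negating $z$ if necessary, at least $n/32$ of them equal $-\alpha(y)$. Also $|b|\le100\delta$, and $0\le\alpha+z\le2\delta$ on light nodes. Hence $b$ is the required correction.

### 4.2 Pieces, Clients and Servers

From now on, fewer than $n/8$ nodes are light. All descendants of a light node are light, and our correction will vanish on light nodes. We therefore remove them from the forest, although they remain members of their groups.

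Scan the forest upwards from the leaves. Let $P_y$ consist of $y$ and the sets $P_c$ of those children $c$ at which no cut was made. Make a cut at $y$ if $y$ is a root or $\eta|P_y|\ge\alpha(y)$. In that case $P_y$ is a *piece*, of *weight* $w(P_y)=\alpha(y)$.

The pieces partition the forest. If $y$ lies in the piece $P$, then $P_y=P\cap T_y$. By (1), every node satisfies $\eta(|P_y|-1)\le\alpha(y)$. Since light nodes were removed, it follows that
$$\eta|P_y|\le2\alpha(y)\qquad\text{for each non-root }y.\tag{2}$$
Consequently, a piece $P$ containing no root satisfies
$$w(P)\le\eta|P|\le2w(P).\tag{3}$$
The pieces containing roots have at most $2k/\eta\le n/16$ non-roots in total.

Sort each group by the weights of the pieces containing its members, giving light nodes weight zero. A *client* is a node in the lower half of its group that belongs to a piece containing no root. At least $7n/8$ nodes are grouped, so there are at least
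$$\frac{7n}{16}-\frac n8-\frac n{16}=\frac n4$$
clients.

Colour the trees independently. A tree gets colour 0 with probability $p=1/(8m)$, and otherwise a uniform colour from $\{1,\dots,R\}$. Nodes and pieces inherit the colour of their tree. A client is *active* if it is the only member of its group with colour 0, and every colour $1,\dots,R$ occurs in the upper half of the group.

For each active client, choose one member of each colour $1,\dots,R$ from that upper half. These are its *servers*. No node serves two clients, and a server's piece is at least as heavy as its client's piece.

A *target* is a piece of colour 0, containing no root, in which at least $1/16$ of the nodes are active clients.

**Lemma 4.2.** *For some colouring, the targets have total weight at least $8\cdot4^Rk$.*

**Proof.** The members of a group have independent colours. Given that a client has colour 0, it fails to be active with probability at most
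$$2mp+R\Bigl(1-\frac1{2R}\Bigr)^m\le\frac12 .$$
So the expected number of active clients is at least $pn/8$. The expected number of non-roots of colour 0 is at most $pn$.

For some colouring, therefore, the first number exceeds $1/16$ of the second by at least $pn/16$. The targets then contain at least $pn/16$ nodes. By (3), their total weight is at least $\eta pn/32=8\cdot4^Rk$. □

Fix such a colouring.

### 4.3 Emptying One Target

We first treat a target in isolation, ignoring the group sums.

**Lemma 4.3.** *For each target $P$ there is a function $b^P$, supported on its active clients, such that*

*(i) $b^P(P)=0$, $|b^P|\le\delta$ and $\sum_y|b^P(y)|\le2w(P)$;*

*(ii) $0\le\alpha(y)+b^P(P_y)\le w(P)$ for all $y\in P$;*

*(iii) $\alpha(y)+b^P(P_y)=0$ for at least $w(P)/(32\eta)$ nodes $y\in P$.*

**Proof.** Write $w=w(P)$, and let $P$ have $a$ active clients. By (3),
$$a\ge\frac{|P|}{16}\ge\frac w{16\eta}=\frac{8w}\delta .$$
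Let $Z$ consist of the $\lceil w/\delta\rceil$ active clients nearest the top of $P$. Since $w\ge\delta$, we have $|Z|\le a/4$. Every active client of $P$ that is an ancestor of a node of $Z$ belongs to $Z$.

Define $u\ge0$ on $P$ from the leaves upwards. At an active client $y\notin Z$, put
$$u(y)=\min\bigl\{\delta,\ \alpha(y)-u(P_y\setminus\{y\})\bigr\},$$
and put $u(y)=0$ elsewhere. By (1) and induction, $u\geq 0$ and $u(P_y)\le\alpha(y)$ throughout. In particular, $u(P)\le w$. Let $b^P=-u$ outside $Z$, and let $b^P=u(P)/|Z|$ on $Z$. This gives (i) and the lower bound in (ii).

The upper bound in (ii) is clear if $P_y$ misses $Z$. Otherwise $u$ vanishes on the path from $y$ to the top of $P$. The tops of the subtrees of $P\setminus P_y$ hanging off this path form an antichain together with $y$. Hence $u(P\setminus P_y)\le w-\alpha(y)$, and
$$\alpha(y)+b^P(P_y)\le\alpha(y)-u(P_y)+u(P)\le w .$$

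Finally, let $y\notin Z$ be an active client. Then $P_y$ misses $Z$, so $\alpha(y)+b^P(P_y)=0$ unless $u(y)=\delta$. At most $w/\delta\le a/8$ nodes have $u(y)=\delta$. This leaves at least $a/2\ge w/(32\eta)$ nodes for (iii). □

### 4.4 Restoring the Group Sums

We apply $b^P$ in $R$ equal instalments, and charge instalment $i$ to the trees of colour $i$. Let $h^{P,i}$ take the value $-b^P(y)/R$ at the colour-$i$ server of each active client $y\in P$, and vanish elsewhere. Then $b^P/R+h^{P,i}$ sums to zero on every group.

**Lemma 4.4.** *Let $1\le i\le R$, and let $J$ be a set of targets of total weight $W\ge8k$. There are numbers $\lambda_P\in[-1,1]$, for $P\in J$, such that*

*(i) $h=\sum_{P\in J}\lambda_Ph^{P,i}$ sums to zero on each tree, and $|h(T_y)|\le\alpha(y)/2$ for each non-root $y$;*

*(ii) the targets with $\lambda_P=1$ have total weight at least $W/4$.*

**Proof.** Put $\mu=\sum_{P\in J}|h^{P,i}|$. Then $\mu\le\delta/R$ at every node, and $\mu(V)\le2W/R$.

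We merge the pieces of colour $i$ into *clusters* by a second upward scan. Let $Q_y$ consist of $y$ and the sets $Q_c$ of those children at which no cluster was closed. Close the cluster $Q_y$ if $y$ is a root, or if $y$ is the top of a piece and $\mu(Q_y)\ge\alpha(y)/4$. Give this cluster weight $\alpha(y)$, which is at least the weight of any piece inside it. The total weight of the clusters is at most
$$4\mu(V)+2k\le\frac{8W}R+2k\le\frac W2 .\tag{4}$$

For a non-root $y$, the set $Q_y$ is the union of $P_y$ and some sets $Q_c$. These nodes $c$ form an antichain of piece tops in $T_y$ at which no cluster was closed. By (1) and (2),
$$\mu(Q_y)\le\frac\delta R\cdot\frac{2\alpha(y)}\eta+\frac{\alpha(y)}4=\frac{\alpha(y)}2 .\tag{5}$$

Choose a vertex $\lambda$ of the polytope in $[-1,1]^J$ defined by the equations $h(Q)=0$, one for each cluster $Q$. Since $T_y\setminus Q_y$ is a union of clusters, $h(T_y)=h(Q_y)$. Thus (5) gives (i).

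The columns of this system belonging to targets with $|\lambda_P|<1$ are linearly independent. Take a nonsingular square submatrix on these columns, and a nonzero term of its determinant. This matches each such target $P$ to a different cluster $Q$ with $h^{P,i}(Q)\ne0$.

The cluster $Q$ contains a server of a client in $P$, so it is at least as heavy as $P$. By (4), the targets with $|\lambda_P|<1$ therefore weigh at most $W/2$. Negating $\lambda$ if necessary gives (ii). □

**Proof of Theorem 4.1.** Let $J_0$ be the set of all targets. For $i=1,\dots,R$, apply Lemma 4.4 to colour $i$ and $J_{i-1}$, obtaining numbers $\lambda_{P,i}$. Let $J_i=\{P\in J_{i-1}:\lambda_{P,i}=1\}$. By Lemma 4.2 and induction, $J_i$ has weight at least $8\cdot4^{R-i}k$, so each application is valid. Define
$$b=\sum_{i=1}^R\ \sum_{P\in J_{i-1}}\lambda_{P,i}\Bigl(\frac{b^P}R+h^{P,i}\Bigr).$$
Condition (C1) holds with $\theta=\delta$. On trees of nonzero colour, (C2) follows from Lemma 4.4(i) and $\alpha\le\frac12$.

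On a target $P$ we have $b=\rho_Pb^P$. Every coefficient of $P$ except its last equals one, so $-1/R\le\rho_P\le1$. Each target sums to zero. Hence, in a tree of colour 0, we have $b(T_y)=0$ if $y$ is in no target, and $b(T_y)=\rho_Pb^P(P_y)$ if $y\in P$.

If $\rho_P\ge0$, then (C2) follows from Lemma 4.3(ii) by convexity. If $\rho_P<0$, then (2) gives $|b(T_y)|\le(\delta/R)|P_y|\le\alpha(y)/4$, and (C2) again holds.

Every $P\in J_R$ has $\rho_P=1$. By Lemma 4.3(iii), the number of emptied nodes is at least $8k/(32\eta)=n/(4\Lambda)$. □

### 4.5 Iterating the Two Phases

Put $K_0=2^{19}m\Lambda$, $\kappa=1/(16\Lambda)$ and $K_1=2K_0/\kappa$.

**Theorem 4.5.** *Let $f$ be a flow of congestion at most $U$ in a network with $k$ sinks, and let $s\ge K_1k$. There is a flow with the same sink loads, at most $s$ splits, and congestion at most $(1+K_1k/s)U$.*

**Proof.** We claim that a flow with at most $S$ splits, where $S\ge K_0k$, can be replaced by one with at most $(1-\kappa)S$ splits. The sink loads are preserved, and the congestion grows by a factor of at most $1+K_0k/S$.

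To see this, scale the congestion to one and normalise the flow. If $n<S/4$, Lemma 3.1 shows that at most $S/2$ splits remain. Otherwise Theorem 4.1 applies, and
$$200m\delta=\frac{25600\,m\Lambda k}n\le\frac{K_0k}{4S}\le\frac14 .$$
Lemma 3.3 then removes at least $n/(4\Lambda)\ge\kappa S$ splits. Lifting the flow proves the claim.

Let $S_0$ be the number of splits of $f$. Apply the claim with $S_i=(1-\kappa)^iS_0$ for as long as $S_i>s$. These values satisfy $\sum_i1/S_i\le1/(\kappa s)$. So the congestion grows in total by a factor of at most
$$\exp\Bigl(\frac{K_1k}{2s}\Bigr)\le1+\frac{K_1k}s .\qquad\square$$

## 5. FEWER SPLITS THAN SINKS

We now confine the forks to a region with few sinks. For the induction, give each sink $t$ a real *threshold* $c_t$, and label it *fresh* or *used*. Its *level* is $\ell_t=f(t)-c_t$. Define the potential $\Phi=\sum_te^{\ell_t}$.

**Lemma 5.1.** *Suppose that every non-sink has load at most one in $f$, and every sink has level at most one. Then there is a flow $g$ such that*

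*(a) $g(t)\le c_t+1$ for used sinks, and $g(t)\le c_t+2$ for fresh sinks;*

*(b) every fork has load at most three;*

*(c) at most $2\Phi$ fresh sinks can be reached from forks in the support of $g$.*

**Proof.** We use induction on $|V|+|A|$. If there are no arcs, take $g=f$. By Observation 2.1 we may assume that the network is reduced. Let $(X,Y)$ be a last tree.

Because this is a tree, any change of the loads on $Y$ that sums to zero can be realised by a signed change on its arcs that preserves the outflows of $X$. Move the levels on $Y$ linearly towards their mean. They stay at most one, and $\Phi$ does not increase, by convexity. If an arc becomes empty, delete it and apply induction. Otherwise all sinks in $Y$ reach a common level $\ell$.

Let $j\in Y$ have the least inflow, and write this inflow as $1-\omega$. The total inflow of $Y$ is at most $|X|<|Y|$, so $0<\omega<1$. Root the tree at $j$, and choose a child $\pi(x)$ for each $x\in X$. This is possible because $x$ has degree at least two. The map $\pi:X\to Y\setminus\{j\}$ is injective.

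*Case 1: $\ell\le0$.* Let $f'$ agree with $f$, except that each $x\in X$ sends its whole load to $\pi(x)$. In $f'$, every sink of $Y$ has inflow at most one, and $j$ has none.

Decompose $f'-f$ into sign-consistent alternating paths, each running from a sink that loses flow to one that gains flow. Apply to $f$ only the paths starting at $j$. This removes all inflow of $j$, and each other $y\in Y$ gains some amount $d_y\ge0$. Since $y$ had inflow at least $1-\omega$, we have $d_y\le\omega$. Also $\sum_yd_y=1-\omega$.

Levels remain at most one. By convexity and the inequality $(1-\omega)e^\omega\le1$, the potential of $Y\setminus\{j\}$ rises by
$$e^\ell\sum_y(e^{d_y}-1)\le e^\ell(1-\omega)\frac{e^\omega-1}\omega\le e^\ell .$$
Now set $j$ aside. It satisfies (a) and receives no flow. The remaining network has potential at most $\Phi$, so induction applies.

*Case 2: $\ell>0$.* Delete $Y$, and make each $x\in X$ a used sink. Choose its threshold so that its level $\ell_x$ is $\ell$ if $\pi(x)$ is used, and $\ell-1$ if $\pi(x)$ is fresh. The potential falls by at least $e^\ell-e^{\ell-1}>\frac12$ for each fresh sink in $Y$.

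Induction gives a flow $g$ with $g(x)\le f(x)+1-\ell_x\le3$ for $x\in X$. Extend $g$ to $Y$ as follows. Node $x$ divides $\min\{g(x),f(x)\}$ in the same proportions as $f$, and sends any remainder to $\pi(x)$.

Since $\pi$ is injective, the load of $y\in Y$ exceeds $f(y)=c_y+\ell$ by at most $1-\ell$ if $y$ is used, and by at most $2-\ell$ if $y$ is fresh. This proves (a). Any new fork lies in $X$, which proves (b). New forks reach only $Y$, and the fall in potential pays for the fresh sinks of $Y$. This proves (c). □

**Theorem 5.2.** *With $K=e^5K_1$, all integers $k\ge1$ and $s\ge0$ satisfy*
$$\gamma(k,s)\le1+\ln\Bigl(1+\frac{Kk}{s+1}\Bigr).$$

**Proof.** If $s\ge K_1k$, use Theorem 4.5 and the inequality $x\le\ln(1+2x)$ for $0\le x\le1$.

Otherwise $s+1\le K_1k$. Put
$$C=4+\ln\frac{K_1k}{s+1}\ \ge\ 4 .$$
Take an acyclic flow of congestion at most one, and restrict the network to its support. Apply Lemma 5.1 with every sink fresh and of threshold $C$. The resulting flow has sink loads at most $C+2$ and fork loads at most three. Its forks reach $k'\le2ke^{1-C}$ sinks.

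Restrict to the support of this flow, and contract all nodes of outdegree one. Set aside the isolated nodes. What remains consists of the forks and the $k'$ sinks that they reach. If $k'=0$, there are no splits and the congestion is at most $C+2$.

Otherwise, replace each remaining sink by two copies, each taking half of its demand and half of the flow on each incoming arc. The congestion is now at most $U=(C+2)/2$. Theorem 4.5 gives a flow with the same sink loads, congestion at most $2U$, and at most
$$2K_1k'\le4e^{-3}(s+1)<s+1$$
splits. Merge the copies and lift the flow. It has at most $s$ splits, and its congestion is at most $C+2=1+\ln\frac{Kk}{s+1}$. □

## 6. A MATCHING LOWER BOUND

We use the harmonic demands of [2]. The *pyramid* $N_q$ has nodes $(i,j)$ for $1\le j\le i\le q$. Node $(i,j)$ lies in row $i$ and has demand $1/i$. For $i<q$, it has arcs to $(i+1,j)$ and $(i+1,j+1)$. The $q$ nodes of the last row are the sinks.

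Send $(i+1-j)/(i+1)$ on the first arc and $j/(i+1)$ on the second. Every node then has load one. This flow is already reduced and bifurcated, so the algorithm of [5] keeps all of its $q(q-1)/2$ forks.

**Lemma 6.1.** *Let $g$ be a flow in $N_q$ with congestion at most $1+\epsilon$.*

*(a) If $g$ has no fork, then $1+\epsilon\ge H_q$.*

*(b) For each $i<q$, at most $i(i+1)\epsilon$ nodes of row $i$ are not forks.*

**Proof.** In (a), the route from $(1,1)$ collects the demand of one node in each row.

For (b), the loads in row $i$ sum to $i$. Hence the nonnegative numbers $1+\epsilon-g(v)$ sum to $i\epsilon$ over this row. A node $v$ that is not a fork sends its whole load to a node of demand $1/(i+1)$. So it has $1+\epsilon-g(v)\ge1/(i+1)$. □

**Theorem 6.2.** *If $0\le s<k(k-1)/4$, then*
$$\gamma(k,s)\ge1+\ln\Bigl(1+\frac k{24(s+1)}\Bigr).$$
*Moreover, $\gamma(k,s)=1$ if and only if $s\ge k(k-1)/2$.*

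**Proof.** Put $x=k/(s+1)$. First suppose $x\ge2$, and take $s+1$ disjoint copies of $N_q$ with $q=\lfloor x\rfloor$. In a flow with at most $s$ splits, some copy has no fork. The congestion is therefore at least
$$H_q\ge1+\ln\frac{q+1}2\ge1+\ln\Bigl(1+\frac x6\Bigr).$$

Now suppose $x<2$. Take $\lfloor k/q\rfloor$ disjoint copies of $N_q$, where $q=\min\{k,\lfloor8s/k\rfloor+2\}\le12/x$. If the congestion is at most $1+1/(2q)$, Lemma 6.1(b) shows that at least half of the nodes in each row $i<q$ are forks. So there are at least $\lfloor k/q\rfloor\,q(q-1)/4$ forks.

If $q=k$, this number exceeds $s$ by hypothesis. Otherwise it is at least $k(q-1)/8>s$. Thus
$$\gamma(k,s)\ge1+\frac1{2q}\ge1+\frac x{24}\ge1+\ln\Bigl(1+\frac x{24}\Bigr).$$

Finally, Corollary 2.3 gives $\gamma(k,s)=1$ for $s\ge k(k-1)/2$. For smaller $s$, some non-sink of $N_k$ is not a fork, and Lemma 6.1(b) forces $\epsilon\ge1/k^2$. □

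## 7. DEGREE-CONSTRAINED FLOWS

Theorem 4.3 of [5] states that, for $d\ge2$, a network with a flow of congestion $U$ has a $d$-furcated flow of congestion at most $(1+\frac1{d-1})U$. We can impose this degree bound and our global bound together.

**Theorem 7.1.** *Suppose that a network with $k$ sinks has a flow of congestion at most one. For all integers $d\ge2$ and $s\ge0$, it has a $d$-furcated flow with at most $s$ splits and congestion at most*
$$\Bigl(1+\frac1{d-1}\Bigr)\Bigl(1+\ln\Bigl(1+\frac{Kk}{s+1}\Bigr)\Bigr).$$
*In particular, for $0<\epsilon\le1$, congestion $1+\frac1{d-1}+\epsilon$ is achieved with at most $2Kk/\epsilon$ splits.*

**Proof.** Apply the theorem of [5] within the support of the flow from Theorem 5.2. Passing to a subgraph cannot increase the number of splits. For the last claim, take $s=\lfloor2Kk/\epsilon\rfloor$. □

The constant $1+\frac1{d-1}$ cannot be lowered, even with unlimited splits [5]. By Theorem 6.2, any fixed bound on the congestion requires $\Omega(k)$ forks in the worst case, as $k\to\infty$.

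## 8. CONCLUSION

With uniform node capacities, a number of splits linear in the number of sinks brings the congestion within any fixed $\epsilon$ of optimal. Removing that last $\epsilon$ can cost quadratically many.

Several questions remain. Our constant $K$ is enormous, and we have not tried to optimise it. What is its true value? We have not determined the order of $\gamma(k,s)-1$ as $s$ approaches $k(k-1)/2$. We also do not know whether $O(k)$ forks suffice for a bifurcated flow of congestion two, rather than $2+\epsilon$.
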